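# COMPARATOR NETWORKS FOR $L_1$ ISOTONIC OPTIMIZATION ON A PARTIALLY ORDERED SET AND THE COST OF WEIGHTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a set of $n$ elements with a partial order $\ll$, and let $\omega$ be a positive weight function on $X$ with total weight $W$. A real function $g$ on $X$ is isotonic if $x\ll y$ implies $g(x)\le g(y)$. We consider the problem

$$(\mathrm P):\quad \text{Given } f:X\to\mathbb R,\ \text{ minimize } \|f-g\|_1=\sum_{x\in X}|f(x)-g(x)|\,\omega(x)\ \text{ over all isotonic } g .$$

There are two classical approaches. The first uses only the order of the data. Robertson and Wright [2], [3] express a solution as a max-min of medians and compute it by the Minimum Lower Sets Algorithm. Recent formulas of this kind appear in [4] and [5]. They range over the upper and lower sets of $X$, whose number may be exponential.

The second approach uses arithmetic. Chung [1], seeking a more efficient method than that of [3], solves (P) together with its dual by network flows. His proof of finiteness assumes that the data and weights are whole multiples of a number $\lambda$, and it bounds the number of flow augmentations by $W/\lambda$. Polynomial time flow methods are now known for all weights; see [6], [7], [8].

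We ask how efficient the first approach can be made, and we ask it in a very restricted model. A *comparator network* consists of registers and a fixed sequence of comparators. Each register initially holds a constant $\pm\infty$ or a *copy* of one observation $f(x)$. A comparator replaces the contents $a,b$ of two specified registers by $\min(a,b)$ and $\max(a,b)$. The network *solves* (P) if, for every $f$, designated output registers finally hold an optimal $g$. It may depend on $X$ and $\omega$, but not on $f$. Thus it does no arithmetic, never branches, and cannot duplicate an intermediate result. It only rearranges copies of the data, as a sorting network does. The model is studied in [9] and [10]. A max-min formula with $\ell$ occurrences of observations is a network with $\ell$ copies.

To our knowledge, no network of subexponential size has been published for (P) on a general partial order, even for $\omega\equiv1$. The closest results are the following. Hertrich and Sering [11] compute maximum flows without branching, but with addition and subtraction. The monotone circuits of Beimel and Weinreb [12] compute a single weighted median by min and max, but they reuse intermediate results. Kavitha [13] obtains maximum bipartite matchings by a stable matching procedure, and stable matching reduces to the evaluation of comparator networks [9], [10].

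We prove two theorems. For every partial order and all positive integer weights, an explicit network with $O(n^2W)$ copies and $O(n^4W)$ comparators solves (P) exactly. In particular, isotonic median regression on any partial order takes $O(n^5)$ comparators. Conversely, the exponent of $W$ is optimal: no bound $O(n^CW^{1-\varepsilon})$ with $\varepsilon>0$ holds, even for orders of height two, and some weighted problems need $2^{n^{\Omega(1)}}$ copies. So the arithmetic in [1] can be dispensed with, but in this model the factor $W/\lambda$ essentially cannot. These are theorems about networks and formulas. They do not improve the running time of flow methods on an ordinary computer.

## 2. Level sets and the main theorems

For a function $b$ on $X$ and $S\subseteq X$, write $b(S)=\sum_{x\in S}b(x)$. A set $U$ is an *upper set* if $x\in U$ and $x\ll y$ imply $y\in U$. Its complement is a *lower set*. For real $\theta$, put

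$$b_\theta(x)=\begin{cases}\ \ \omega(x)&\text{if } f(x)\ge\theta,\\ -\omega(x)&\text{if } f(x)<\theta .\end{cases}$$

Call an upper set *$\theta$-optimal* if it maximizes $b_\theta$ among all upper sets. Since $b_\theta(U\cup U')+b_\theta(U\cap U')=b_\theta(U)+b_\theta(U')$, there is a largest $\theta$-optimal set, which we denote by $U_\theta$. The following reduction is standard; compare [4], [6].

LEMMA. *Let $g$ be isotonic, and suppose that $\{g\ge\theta\}$ is $\theta$-optimal for every $\theta$. Then $g$ solves* (P), *and for any other solution $g'$ the set $\{g'\ge\theta\}$ is $\theta$-optimal for almost every $\theta$. In particular, if $\{g\ge\theta\}=U_\theta$ for every $\theta$, then $g$ is the greatest solution.*

*Proof.* For every isotonic $g'$,

$$\|f-g'\|_1=\int\omega\big(\{f\ge\theta\}\,\triangle\,\{g'\ge\theta\}\big)\,d\theta=\int\Big[\omega(\{f\ge\theta\})-b_\theta(\{g'\ge\theta\})\Big]\,d\theta ,$$

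and $g$ minimizes the integrand at every $\theta$. Under the last hypothesis, a solution $g'$ satisfies $\{g'\ge\theta\}\subseteq\{g\ge\theta\}$ for almost every $\theta$, so $g'\le g$. ∎

Call $\delta>0$ a *resolution* of $\omega$ if every nonzero sum $\sum_x\epsilon_x\omega(x)$ with $\epsilon_x\in\{-1,0,1\}$ has absolute value at least $\delta$. Every weight function has a resolution. If the weights are whole multiples of $\lambda$, then $\lambda$ is one.

SORTING THEOREM. *Let $\delta$ be a resolution of $\omega$. There is a comparator network with at most $22n^2\omega(x)/\delta$ copies of each $f(x)$ and $O(n^4W/\delta)$ comparators which, for every real $f$, outputs the greatest solution of* (P).

WEIGHT THEOREM. *For every $\varepsilon\in(0,1)$ there are $c>0$ and arbitrarily large partially ordered sets $X$ of height two, each with positive integer weights and a distinguished element $o$, for which $W\ge2^{n^c}$ and the following holds. Every comparator network which, for every $f$, outputs the value at $o$ of some solution of* (P) *uses at least $W^{1-\varepsilon}$ copies. The same bound holds for the length of every max-min formula for that value.*

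Copies which are neither compared nor output can be deleted. The second theorem therefore also forces at least $(W^{1-\varepsilon}-1)/2$ comparators. The theorems are proved at the ends of Sections 3 and 4.

## 3. Sorting algorithm

Put $H=8n+3$ and $T=Hn/\delta$. Each $x\in X$ has a *column* of $H$ registers with contents

$$A(x,1)\ge A(x,2)\ge\dots\ge A(x,H).$$

For distinct $u\ll v$, to *compare the columns* $u$ and $v$ means to apply one comparator in each row $i$, leaving the smaller entry in $A(u,i)$ and the larger in $A(v,i)$. Both columns remain sorted.

The element $x$ *votes* at those of the times $1/\omega(x),\,2/\omega(x),\dots$ which do not exceed $T$. List all votes in order of time, breaking ties arbitrarily. Fix a linear extension of $\ll$.

**Sorting Algorithm**

Initially, set $A(x,i)=+\infty$ for all $x$ and $i$.

*Step 1:* If no vote remains, output the middle row $g(x)=A(x,4n+2)$, $x\in X$, and stop. Otherwise let $x$ cast the next vote.

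*Step 2:* Insert two fresh copies of $f(x)$ into the sorted column $x$. Discard the largest and the smallest of the $H+2$ entries.

*Step 3:* Compare column $x$ with the columns of the elements above $x$, in decreasing order of the linear extension. Then compare it with the columns of the elements below $x$, in increasing order. Go to Step 1.

REMARK 1. This is a comparator network. Step 2 takes $2H+1$ comparators, as in insertion sorting, and Step 3 takes at most $(n-1)H$. Only $nH+2$ registers are in use at any time.

REMARK 2. At a fixed threshold the algorithm moves tokens between stacks, as the local flow algorithm of Awerbuch and Leighton [14] does. The invariant in Proposition 2 adapts an idea from the analysis of load balancing by Anshelevich, Kempe and Kleinberg [15].

Fix $f$ and $\theta$, and write $b=b_\theta$. The *height* $h(x)$ is the number of entries of column $x$ that are at least $\theta$.

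PROPOSITION 1. *At every visit to Step 1 the function $h$ is isotonic. Steps 2 and 3 for a vote of $x$ have the following combined effect on $h$.*

1) *If $b(x)>0$ and $h(x)<H$, the height of one element $y$ rises by $1$. Here $x\ll y$, possibly $y=x$, and $h(y)=h(x)$ before the vote.*

2) *If $b(x)<0$ and $h(x)>0$, the height of one element $y$ falls by $1$. Here $y\ll x$, possibly $y=x$, and $h(y)=h(x)$ before the vote.*

3) *In the remaining cases $h$ is unchanged.*

*Proof.* Initially $h\equiv H$. Suppose that $h$ is isotonic and $h(x)=k$. Step 2 changes $h(x)$ to $\min(k+1,H)$ if $b(x)>0$, and to $\max(k-1,0)$ if $b(x)<0$. Comparing the columns $u\ll v$ exchanges their heights if $h(u)>h(v)$, and otherwise leaves the heights alone. This gives 3).

In case 1), if no other element above $x$ has height $k$, then $h$ is still isotonic after Step 2, and $y=x$. Otherwise let $y$ be the first such element met in Step 3. The comparison with $y$ returns $h(x)$ to $k$ and raises $h(y)$ to $k+1$. By the order of the comparisons, every element strictly above $y$ has height at least $k+1$. So $h$ is isotonic again, and the later comparisons change no height.

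In case 2) the comparisons with elements above $x$ change no height, and the rest of the argument is symmetric. ∎

The main point is that the heights stay within $O(n)$ of the bound given by their drift, however small the drift is and however long the algorithm runs.

PROPOSITION 2. *Let $h:X\to\{0,\dots,H\}$ start from a constant $h_0$, remain isotonic, and change at the votes as described in Proposition 1. Let $L$ be a lower set and $\gamma\ge0$. Suppose that*

$$b(S)\le-\gamma|S|\quad\text{for every upper subset } S \text{ of the ordered set } L. \tag{1}$$

*Then at every time $t\le T$,*

$$h(x)\le\max(h_0-\gamma t,\,0)+4n+1,\qquad x\in L .$$

*Proof.* Let time run continuously, and let $\nu(x)$ be the number of votes cast so far by $x$. Put

$$\tau=\max(h_0-\gamma t,0),\qquad \rho(x)=t\,b(x)-\nu(x)\operatorname{sgn}b(x),\qquad e(x)=h(x)+\rho(x)-\tau .$$

We always have $0\le t\,\omega(x)-\nu(x)\le1$, so $|\rho(x)|\le1$. Between votes, $e(x)$ is continuous and grows at rate at most $b(x)+\gamma$. A vote of $x$ changes $\rho(x)$ by $-\operatorname{sgn}b(x)$. Hence, by Proposition 1, each vote does one of three things:

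(a) it transfers one unit of $e$ from some $u$ to some $v$, where $u\ll v$ and $h(u)=h(v)$ before the vote;

(b) it raises $e(x)$ by $1$, where $h(x)=0$;

(c) it lowers $e(x)$ by $1$.

Let $B(k)=2k(2n+1-k)$, so that $B(k)-B(k-1)=4(n+1-k)$. We claim that at all times

$$e(S)\le B(|S|)\quad\text{for all } S\subseteq L. \tag{2}$$

This is true at the start, when $e\equiv0$.

Suppose that (2) holds at some moment. Call a nonempty $S\subseteq L$ *critical* if $e(S)>B(k)-1$, where $k=|S|$. Let $S$ be critical, $v\in S$ and $u\in L-S$. Applying (2) to $S-\{v\}$ and to $S\cup\{u\}$ gives

$$e(v)>4(n+1-k)-1,\qquad e(u)<4(n-k)+1 .$$

Thus $e(v)>3$ and $e(v)-e(u)>2$. Since $|\rho|\le1$ and $\tau\ge0$,

$$h(v)>0\ \text{ for } v\in S,\qquad h(v)>h(u)\ \text{ for } v\in S,\ u\in L-S. \tag{3}$$

Because $h$ is isotonic, it follows that every critical set is an upper subset of $L$.

A vote raises $e(S)$ by at most $1$, so it can violate (2) only for a critical set $S$. By (3), an event (b) does not occur in such a set. If an event (a) has $v\in S$, then $u\in L$ because $L$ is a lower set, and so $u\in S$ by (3). Hence no vote raises $e(S)$ for a critical $S$, and votes preserve (2).

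Suppose that (2) first fails in an interval between votes. By continuity there are a moment at which (2) holds and a set $S$ which satisfies it with equality at that moment and violates it later in the interval. This set is critical at that moment, so it is an upper subset of $L$. But then $e(S)$ grows at rate at most $b(S)+\gamma|S|\le0$ by (1), a contradiction.

This proves (2). Taking $S=\{x\}$ gives $e(x)\le4n$, and therefore $h(x)\le\tau+4n+1$. ∎

*Proof of the Sorting Theorem.* Let $U=U_\theta$ and $L=X-U$. If $S$ is a nonempty upper subset of $L$, then $U\cup S$ is an upper set larger than $U$. So $b(S)<0$, and hence $b(S)\le-\delta\le-(\delta/n)|S|$. Proposition 2, with $h_0=H$ and $\gamma=\delta/n$, shows that at time $T$

$$h(x)\le4n+1,\qquad x\in L .$$

If $S$ is a lower subset of $U$, then $U-S$ is an upper set, so $b(S)\ge0$. The rules of Proposition 1 are unchanged if we reverse the order and replace $h$ by $H-h$ and $b$ by $-b$. Apply Proposition 2 to this reversed process and the set $U$, with $h_0=0$ and $\gamma=0$. It gives $H-h(x)\le4n+1$, that is,

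$$h(x)\ge4n+2,\qquad x\in U .$$

The output therefore satisfies $\{g\ge\theta\}=U_\theta$ for every $\theta$. In particular it is isotonic. It is finite because $U_\theta=X$ for $\theta\le\min f$ and $U_\theta=\emptyset$ for $\theta>\max f$. By the Lemma it is the greatest solution of (P).

The element $x$ votes at most $T\omega(x)$ times, and so uses at most $2(8n+3)n\,\omega(x)/\delta\le22n^2\omega(x)/\delta$ copies. By Remark 1, each vote takes $O(n^2)$ comparators. ∎

COROLLARY. *Fix a bipartite graph with parts $P$ and $R$ and with $n$ vertices. There is a network of $O(n^5)$ comparators, whose inputs are constants and copies of the bits of a subset $Z\subseteq P$, which decides whether $R$ can be matched into $Z$.*

*Proof.* Add a new element $p'$ for each $p\in P$. Put $p'\ll p$, and put $p\ll r$ whenever $r\in R$ is adjacent to $p$. Give $p',p,r$ the weights $1,1,2$ and the data $1,\mathbf 1_Z(p),0$. Among the lower sets that meet $R$ in a given set $R'$, the least value of $b_1$ is $2(|\Gamma(R')\cap Z|-|R'|)$, where $\Gamma$ denotes the neighborhood. Thus $U_1=X$ if and only if Hall's condition holds. The minimum of the outputs of the Sorting Algorithm is the required bit. ∎

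By contrast, if the inputs are the edges of the graph, perfect matching requires monotone circuits of size $2^{n^{\Omega(1)}}$, even when intermediate results may be reused [16].

## 4. Lower bound

We use Razborov's rank measure [17], which Robere, Pitassi, Rossman and Cook [18] applied to comparator networks. The hard function is a variant of the generation function of Raz and McKenzie [19]. Its matrix is built from a reversible pebble game, following the method of Pitassi and Robere [20] and de Rezende et al. [21]. Our task is to realize such a function by (P) with a total weight that exceeds the rank bound only by an arbitrarily small power. We prove all the facts that are needed.

The first step is in the spirit of the simulation of circuits by flows in [22]. Consider a monotone Boolean circuit in which every input of an AND gate is an OR gate or a variable, and every input of an OR gate is an AND gate. Let $X$ be the set of its gates and variables. Place each AND gate below its inputs and below the gates that it feeds. This is a partial order of height two. Define the weights, starting from the output, by

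$$\omega(u)=1+2\sum_{u\text{ feeds }u'}\omega(u'). \tag{4}$$

For a Boolean assignment $z$, let $f_z$ equal $1$ at the AND gates, $0$ at the OR gates, and $z$ at the variables.

PROPOSITION 3. *The unique solution of* (P) *for $f_z$ is the function $v$ that gives the value of each node of the circuit on input $z$.*

*Proof.* Clearly $v$ is isotonic. For $\theta\le0$ the only $\theta$-optimal set is $X$, and for $\theta>1$ it is $\emptyset$. By the Lemma, it is therefore enough to compare $v$ with another isotonic $g:X\to\{0,1\}$.

Let $D=\{g\ne v\}$. Call $u\in D$ a *gain* if $g(u)=f_z(u)$, and a *loss* otherwise. No variable is a gain. If an AND gate $u$ is a gain, then $v(u)=0$ and $g(u)=1$, so one of its inputs has $v=0$ and $g=1$. If an OR gate $u$ is a gain, then $v(u)=1$ and $g(u)=0$, so one of its inputs has $v=1$ and $g=0$. Thus every gain has an input in $D$. Choose one as its parent.

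This makes $D$ a forest whose roots are the losses. By (4) and induction from the leaves, each node weighs more than all its proper descendants together. So the losses outweigh the gains, and $\|f_z-g\|_1>\|f_z-v\|_1$. ∎

Fix integers $w\ge5$ and $d\ge w(w+1)$. Put $K=(d+w)^2$, and fix an integer $m\ge K^w$. Let $V$ be the set of pairs $j=(p,q)$ of nonnegative integers whose *level* $p+q$ is less than $d+w$. Then $|V|\le K$. The *root* is $r=(0,0)$. Points of level at least $d$ are *sources* and have no predecessors. Every other point has the $w+1$ *predecessors*

$$j_i=(p+1,\ q+i-1)\quad(1\le i\le w),\qquad j_{w+1}=(p,\ q+w).$$

Passing from $j$ to $j_i$ raises the level by $\min(i,w)$. This spacing is what will make the weights and the rank bound agree.

A *move* on a set $S\subseteq V$ inserts or deletes one point all of whose predecessors lie in $S$. Let $\mathcal R$ be the family of sets that can be reached from $\emptyset$ by moves, using only sets of at most $d$ points.

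PROPOSITION 4. *No member of $\mathcal R$ contains $r$.*

*Proof.* We adapt Cook's argument for pyramids [23]. A *route* is a path which starts at $r$, passes from each point to a predecessor, and ends at a source. A *horizontal ray* repeatedly takes the first predecessor until it reaches a source, so $q$ is constant on it. A *vertical ray* does the same with the last predecessor, so $p$ is constant on it.

Let $\Pi$ be a route. With a step $j\to j_i$ of $\Pi$, where $i\le w$, associate the horizontal rays from $j_1,\dots,j_{i-1}$ and the vertical ray from $j_{w+1}$. With a step $j\to j_{w+1}$, associate the horizontal rays from $j_1,\dots,j_w$. Each step has as many rays as its increase in level, so there are at least $d$ rays in all.

For a step $(p,q)\to(p',q')$, the horizontal rays lie in the rows $q,\dots,q'-1$ and have first coordinates greater than $p$. There is a vertical ray only if $p'>p$. It lies in the column $p$ and has second coordinates greater than $q$. Both coordinates are nondecreasing along $\Pi$. Hence the rays avoid $\Pi$, and two rays of the same kind are disjoint. A horizontal ray misses the vertical rays of its own and earlier steps because of the first coordinate, and those of later steps because of the second. So all the rays are disjoint.

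A set containing $r$ meets every route. In a sequence of moves leading to such a set, let $S$ be the first set that meets every route. It arises by inserting a point $j$ on a route $\Pi$ which the preceding set avoids. The point $j$ is a source, since otherwise the next point of $\Pi$ was already present. Thus $S$ meets $\Pi$ only at its end. Each ray, preceded by a proper initial part of $\Pi$, is a route. So $S$ meets every ray, and $|S|\ge d+1$. ∎

We now define the circuit. Write $[m]=\{1,\dots,m\}$. There is a variable $z(j,a,\alpha)$ for each $j\in V$, each $a\in[m]$, and each list $\alpha$ of values in $[m]$ for the predecessors of $j$. For such a complete list put $Q(j,a,\alpha)=z(j,a,\alpha)$. For a shorter list $\alpha$, of length $i$, put

$$Q(j,a,\alpha)=\bigvee_{a'\in[m]}\Big(Q(j_{i+1},a',\emptyset)\wedge Q(j,a,\alpha a')\Big).$$

Write $G(j,a)=Q(j,a,\emptyset)$. Then $G(j,a)=1$ if and only if some complete list $\alpha$ has $z(j,a,\alpha)=1$ and $G(j_i,\alpha_i)=1$ for all $i$. The output is $o=G(r,1)$. Delete the nodes from which there is no path to $o$, and let $X$ and $\omega$ be obtained from the remaining circuit as in Proposition 3.

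PROPOSITION 5. *We have $m\le n\le m^{w+3}$ and $2^d\le W\le m^{(1+1/w)(1+2/w)d}$.*

*Proof.* The output has $m$ inputs. Each $j$ contributes at most $2m^{w+2}$ nodes $Q$ and at most as many AND gates. Hence $m\le n\le4Km^{w+2}\le m^{w+3}$.

By (4), $W$ is the sum of $2^{\ell}$ over all directed paths of the circuit, where $\ell\ge0$ is the length of the path. Following first predecessors from the root gives a path of length $2d$, so $W\ge2^d$.

Now follow any path backward from $o$. Going from $G(j,\cdot)$ to $G(j_i,\cdot)$ uses $i$ OR gates and raises the level by $\min(i,w)\ge i/(1+1/w)$. The last point visited that is not a source has level less than $d$, and it accounts for at most $w+1$ OR gates. So the number of OR gates on the path is at most

$$(1+1/w)d+w+1\le s,\qquad\text{where } s=(1+2/w)d .$$

There are therefore at most $(2m)^s$ paths from a variable to $o$. Each has length at most $2s$ and at most $(2s+1)^2\le9^s$ subpaths. Every path of the circuit is such a subpath. Hence $W\le(2m)^s\,9^s\,4^s=(72m)^s$. Finally, $72\le K\le m^{1/w}$. ∎

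Let $V'=V-\{r\}$ and $N=|V'|$. For $\xi,\eta\in[m]^{V'}$ we define two assignments.

In $z^+_\xi$, the variable $z(j,a,\alpha)$ is $1$ exactly when $a=\xi_j$ and $\alpha$ lists the values of $\xi$ at the predecessors of $j$. Here we set $\xi_r=1$. By induction from the sources, $G(j,\xi_j)=1$ for all $j$. So the output is $1$.

In $z^-_\eta$, the variable $z(j,a,\alpha)$ is $0$ exactly when $\alpha$ lists the values of $\eta$ at the predecessors of $j$, and either $j=r$ or $a\ne\eta_j$. By induction, $G(j,a)=1$ implies $j\ne r$ and $a=\eta_j$. So the output is $0$.

By Proposition 4, every member of $\mathcal R$ is a subset of $V'$. Define the real matrix

$$M=\sum_{S\in\mathcal R}(-1)^{|S|}M_S,\qquad M_S(\xi,\eta)=\prod_{j\in V'-S}\mathbf 1[\xi_j\ne\eta_j].$$

For a Boolean function $\varphi$ of $z$, let $\mu(\varphi)$ be the rank of the submatrix of $M$ with rows $\{\xi:\varphi(z^+_\xi)=1\}$ and columns $\{\eta:\varphi(z^-_\eta)=0\}$. Constant functions have $\mu=0$.

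PROPOSITION 6. *The measure $\mu$ has the following properties.*

1) $\mu(\varphi\wedge\psi)+\mu(\varphi\vee\psi)\le\mu(\varphi)+\mu(\psi)$ *for all $\varphi$ and $\psi$.*

2) *The function computed at $o$ has $\mu\ge(m-1)^N$.*

3) *Every variable has $\mu\le\binom Nd m^{N-d}$.*

*Proof.* 1) Attach to each $\eta$ the corresponding column of $M$, and to each $\xi$ the corresponding unit vector. Consider the vectors attached to the assignments at which $\varphi$ vanishes. Their span has dimension $\mu(\varphi)+|\{\xi:\varphi(z^+_\xi)=0\}|$. The dimension of the span is a submodular function of the family of vectors, and the second term is modular. The zero sets of $\varphi\wedge\psi$ and $\varphi\vee\psi$ are the union and the intersection of those of $\varphi$ and $\psi$. The inequality follows.

2) Here the submatrix is all of $M$. Let $J$ be the $m\times m$ matrix of ones. Then $M_S$ is the tensor product of $J$ at the points of $S$ and $J-I$ at the other points of $V'$. Let $E\subset\mathbb R^m$ be the space of vectors with sum zero. On $E^{\otimes N}$, every $M_S$ with $S\ne\emptyset$ vanishes, while $M_\emptyset$ acts as $(-1)^NI$. So $M$ has rank at least $(m-1)^N$.

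3) Consider the submatrix belonging to $z(j,a,\alpha)$. For each of its entries, $\xi$ and $\eta$ agree at the predecessors of $j$. Hence $M_S$ vanishes on it unless $S$ contains all these predecessors. We consider only such sets $S\in\mathcal R$.

If $j=r$, each of them has exactly $d$ points, since otherwise $r$ could be inserted, contrary to Proposition 4.

If $j\ne r$, then $\xi_j\ne\eta_j$ throughout the submatrix, so $M_S$ and $M_{S\triangle\{j\}}$ coincide on it. Passing from $S$ to $S\triangle\{j\}$ is a move. It stays within $\mathcal R$ unless $|S|=d$ and $j\notin S$. Apart from these exceptions, the terms cancel in pairs.

In both cases only terms with $|S|=d$ remain. There are at most $\binom Nd$ of them, and each has rank at most $m^{N-d}$. ∎

*Proof of the Weight Theorem.* Take a network that outputs the value at $o$ of a solution of (P), and run it on the data $f_z$. At each stage, associate with each register the Boolean function of $z$ which says whether its content is at least $1$. Initially these functions are constants or variables, and only a copy can give a variable. A comparator replaces $\varphi,\psi$ by $\varphi\wedge\psi,\varphi\vee\psi$. By Proposition 6, the sum of $\mu$ over all registers never increases. By Proposition 3, the output register ends with the function computed at $o$.

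We have $m\ge2N$, $\binom Nd\le N^d/2$ and $N\le m^{1/w}$. So the number of copies is at least

$$\frac{(m-1)^N}{\binom Nd\,m^{N-d}}\ \ge\ \Big(\frac mN\Big)^d\ \ge\ m^{(1-1/w)d}\ \ge\ W^{1-4/w}. \tag{5}$$

The last step uses Proposition 5 and the inequality $(1-4/w)(1+1/w)(1+2/w)\le1-1/w$.

Choose $w\ge4/\varepsilon$, put $m=K^w$, and let $d$ tend to infinity. By Proposition 5, $n$ tends to infinity and $n\le(d+w)^{2w(w+3)}\le d^{4w(w+3)}$. Hence $W\ge2^d\ge2^{n^c}$ with $c=1/(4w(w+3))$. A max-min formula is a network with one copy for each occurrence of an observation, so the bound applies to formulas as well. ∎

REMARK 3. The dependence on $W$ already shows with polynomially bounded weights. Fix $w$ and $d$, and let $m$ grow. Proposition 5 and (5) give $W\le n^{2d}$, while at least $n^{d/(2w+6)}$ copies are needed.

REMARK 4. We have not determined the best power of $n$ in the Sorting Theorem. We also leave open whether, for $\omega\equiv1$, every partial order admits a max-min formula of polynomial length. The Sorting Algorithm does not provide one, because it uses both outputs of its comparators.
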